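# An Optimal Inertial Algorithm for Uniformly Continuous Cyclically Monotone Equilibrium Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many convex subproblems are needed to solve an equilibrium problem whose bifunction $F$ is cyclically monotone, convex and lower semicontinuous in its second argument, and uniformly continuous in its first argument with a concave modulus $\omega$. The usual three-point Lipschitz-type condition is not assumed. On a closed convex set of diameter $D$, an inertial algorithm that does not know $\omega$ reduces the dual gap to $30\,\omega(DN^{-3/2})$ with $N$ subproblems. For every $\omega$, this is optimal up to an absolute constant. The lower bound holds on the nonnegative part of a ball in $\ell_2$, for all randomized methods that inspect finitely many functions $F(x,\cdot)$ in each of $N$ rounds. If monotonicity is required only along cycles of length $m\ge3$, the lower bound has order $\omega(DN^{-3/2+2/m})$. In the cyclically monotone case with a linear modulus, computing the resolvent to accuracy $\varepsilon$ has worst-case cost of order $\varepsilon^{-2/3}$. We also obtain rates and strong convergence for cyclically monotone split problems.

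## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem (in short, EP) of Blum and Oettli [1] asks for $x^*\in C$ with

$$F(x^*,y)\ge0,\quad\forall y\in C. \tag{1}$$

We write $\mathrm{Sol}(F)$ for its solution set and call $F(x,\cdot)$ the *section* of $F$ at $x$.

In 2021, Farid, Ali and Cholamjiak [2] studied a split generalized equilibrium problem together with a variational inequality. The split problem consists of two EPs linked by a bounded linear operator, with bifunctions

$$F_i(x,y)=G_i(x,y)+b_i(y,x)-b_i(x,x),\quad i=1,2. \tag{2}$$

Assuming monotonicity, convexity and continuity properties of these bifunctions, but no smoothness, they proved strong convergence of an inertial viscosity method. Following the approach of [3], the method calls the resolvent $T_ru\in C$, defined by

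$$F(T_ru,y)+\tfrac1r\langle y-T_ru,\,T_ru-u\rangle\ge0,\quad\forall y\in C. \tag{3}$$

Problem (3) is itself an EP, and the theorem in [2] gives no rate. This leaves two questions. What does a resolvent cost? Can inertia provably save work when the bifunction is only continuous?

Explicit methods replace (3) by convex programs built from sections. Flåm and Antipin [4] studied such methods in 1997, and Tran et al. [5] developed extragradient versions in 2008. Their fixed-step theory rests on regularity such as the Lipschitz-type condition of Mastroeni [6]:

$$\Delta(x,y,z):=F(x,z)-F(x,y)-F(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2. \tag{4}$$

This condition can fail for simple Lipschitz continuous bifunctions; see Section 4.

When $F$ is cyclically monotone [7, 8], its sections are, up to constants, lower models of a convex potential. Nesterov's inertial method [9] was extended to such models by Tseng [10], Stonyakin et al. [11] and Chadha et al. [12]. These results give the rate $N^{-2}$ when the model error is quadratic in the distance. Lipschitz continuity of $F$ guarantees only a linear model error, for which the estimates of [11] give the subgradient rate $N^{-1/2}$.

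Motivated by these works, we show that continuity is enough for acceleration. For cyclically monotone bifunctions with convex sections that are Lipschitz in the first argument, the optimal dimension-free rate on bounded sets is $N^{-3/2}$. Thus order $\varepsilon^{-2/3}$ subproblems suffice, in place of $\varepsilon^{-2}$. Theorems 1 and 2 give matching bounds for every concave modulus. Theorem 2 also shows that no finite order of cyclic monotonicity yields the exponent $3/2$. To our knowledge, both bounds are new.

Several ingredients are borrowed. The three-sequence scheme is that of [10]. Evaluating the data at the running average is the online-to-batch device of [13, 14], and our step rule is modelled on [15]. The new point in the upper bound is to compare two nearby sections at a distant point, so that the error of step $k$ has weight $k$ instead of $k^2$. The lower bound follows the principle of revealing coordinates one at a time [16], but needs a new construction because whole sections must conceal the later coordinates. The exponent $2/3$ also occurs for a different oracle, minimization over small balls [17].

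## 2. Preliminaries

The metric projection onto $C$ is written $P_C$. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Then $\omega(t)/t$ is nonincreasing, so

$$\omega(\rho)\min\{1,t/\rho\}\le\omega(t)\le\omega(\rho)\max\{1,t/\rho\},\quad\rho>0. \tag{5}$$

**Definition 1.** A bifunction $F$ is *$m$-cyclically monotone* if $\sum_{i=1}^mF(x_i,x_{i+1})\le0$ whenever $x_1,\dots,x_m\in C$ and $x_{m+1}=x_1$. It is *cyclically monotone*, or $\infty$-cyclically monotone, if this holds for all $m$.

**Assumption 1.** The bifunction $F$ has the following properties:

1. $F(x,x)=0$ for all $x\in C$;
2. every section is convex and lower semicontinuous;
3. $F$ is cyclically monotone;
4. $|F(x,z)-F(y,z)|\le\omega(\|x-y\|)$ for all $x,y,z\in C$, where $\omega$ is a modulus.

Items 1 and 4 give $|F(x,y)|\le\omega(\|x-y\|)$, and hence

$$\Delta(x,y,z)\le2\omega(\|x-y\|),\quad\forall x,y,z\in C. \tag{6}$$

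Accuracy is measured by the *dual gap*

$$\operatorname{gap}_F(x)=\sup_{w\in C}F(w,x)\ge0.$$

Under Assumption 1, it vanishes exactly on $\mathrm{Sol}(F)$. Indeed, solutions have zero gap by monotonicity. Conversely, let $\operatorname{gap}_F(x)=0$ and $x_t=(1-t)x+ty$. Then $0\le(1-t)F(x_t,x)+tF(x_t,y)\le tF(x_t,y)$. Dividing by $t$ and letting $t\downarrow0$ gives $F(x,y)\ge0$.

**Lemma 1** (see [7, 8]). *A cyclically monotone $F$ has a potential, that is, a function $f:C\to\mathbb R$ with*

$$F(x,y)\le f(y)-f(x),\quad\forall x,y\in C. \tag{7}$$

*Proof.* Fix $a\in C$. Let $f(y)$ be the supremum of $\sum_iF(x_i,x_{i+1})$ over finite chains from $a$ to $y$. Closing a chain gives $f(y)\le-F(y,a)$, and extending a chain gives (7). □

For $r>0$ and $u\in H$, put

$$F^{r,u}(x,y)=F(x,y)+\frac{\|y-u\|^2-\|x-u\|^2}{2r}.$$

This bifunction inherits items 1–3 of Assumption 1. It has the same $\Delta$ as $F$, and $f+\|\cdot-u\|^2/(2r)$ is a potential for it.

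**Lemma 2.** *Under Assumption 1, $T_r:H\to C$ is single-valued and nonexpansive, and $\mathrm{Sol}(F)$ is closed and convex (see [3]). In addition:*

(i) *$F^{r,u}(T_ru,x)\ge\|x-T_ru\|^2/(2r)$ for all $x\in C$;*

(ii) *if $\omega(t)=Lt$, then $\|T_ru-P_Cu\|\le rL$;*

(iii) *if $\mathrm{Sol}(F)\ne\emptyset$, then $T_ru\to P_{\mathrm{Sol}(F)}u$ strongly as $r\to\infty$.*

*Proof.* Write $T=T_ru$. Expanding the squares and using (3) gives (i).

For $p=P_Cu$, inequality (3) gives $\|p-T\|^2\le rF(T,p)+\langle p-T,p-u\rangle\le rL\|p-T\|$. This is (ii).

For $q=P_{\mathrm{Sol}(F)}u$, monotonicity and (3) give $\langle q-T,T-u\rangle\ge0$, so $\|T-u\|\le\|q-u\|$. They also give $F(y,T)\le\langle y-T,T-u\rangle/r\to0$. Every weak cluster point of $T$ therefore has zero gap, and the norm bound forces it to equal $q$. The same bound turns weak convergence into strong convergence. □

**Lemma 3** (see [18]). *Let $A$ be a real $n\times n$ matrix such that $\langle AW,W\rangle$ lies in the sector $|\arg z|\le\pi/m$ for all $W\in\mathbb C^n$. Then*

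$$\sum_{i=1}^m\langle AU^i,U^i-U^{i-1}\rangle\ge0$$

*for all $U^1,\dots,U^m\in\mathbb R^n$, where $U^0=U^m$.*

*Proof.* Write $U^i=\sum_\zeta\zeta^iW_\zeta$, where $\zeta$ ranges over the $m$th roots of unity. The sum equals $m\sum_\zeta(1-\zeta)\langle AW_\zeta,W_\zeta\rangle$. For $\zeta\ne1$ we have $|\arg(1-\zeta)|\le\pi/2-\pi/m$, so each term has nonnegative real part. □

**Definition 2.** An *$N$-round section method* knows $C$ and $\omega$. In each round it chooses finitely many points of $C$ and receives their entire sections. After $N$ rounds it returns a point $\hat x\in C$. Its choices may depend measurably on a random seed and arbitrarily on earlier answers.

Such a method may solve any optimization problem built from known sections at no cost. This covers subgradient, extragradient, best-response and bundle methods.

## 3. Main Results

The following algorithm needs only a bound $D>0$ on the diameter of $C$.

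> **Algorithm 1.**
>
> **Initialization:** take $x_0=z_0\in C$ and $\lambda_1=0$.
>
> **Iterative steps:** for $k=1,2,\dots$, put $\alpha_k=2/(k+1)$ and $\sigma_k=k(k+1)/2$.
>
> **Step 1.** Set $y_k=(1-\alpha_k)x_{k-1}+\alpha_kz_{k-1}$.
>
> **Step 2.** Choose $z_k\in\operatorname{argmin}_{z\in C}\{kF(y_k,z)+\frac{\lambda_k}2\|z-z_{k-1}\|^2\}$.
>
> **Step 3.** Set $x_k=(1-\alpha_k)x_{k-1}+\alpha_kz_k$ and $d_k=\|z_k-z_{k-1}\|$.
>
> **Step 4.** Set
> $$e_k=\min\{k\Delta(x_k,y_k,z_k),\ \sigma_k\Delta(x_k,y_k,x_k)\},$$
> $$\lambda_{k+1}=\lambda_k+D^{-2}\max\{0,\ e_k-\tfrac12\lambda_kd_k^2\}.$$

For $k\ge2$, Step 1 is the inertial step

$$y_k=x_{k-1}+\frac{k-2}{k+1}(x_{k-1}-x_{k-2}).$$

The minimum in Step 2 is attained because $C$ is weakly compact. Each iteration solves one convex program and evaluates $F$ four times, using two sections in all. The potential is never evaluated.

**Theorem 1.** *Let $C$ have diameter at most $D$. Let $F$ satisfy items 1–3 of Assumption 1, and let $f$ be any potential of $F$. If (6) holds for a modulus $\omega$, in particular if item 4 holds, then Algorithm 1 satisfies*

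$$\operatorname{gap}_F(x_N)\le f(x_N)-\inf_Cf\le30\,\omega(DN^{-3/2}),\quad\forall N\ge1. \tag{8}$$

*If (4) holds with $c_1,c_2\ge0$, the right-hand side can be replaced by $18(c_1+c_2)D^2/N^2$.*

*Proof.* The first inequality follows from (7). Fix $w\in C$, and put $\phi_k=f(x_k)-f(w)$ and $\sigma_0=0$. Note that

$$\sigma_kx_k=\sigma_{k-1}x_{k-1}+kz_k,\qquad\|x_k-y_k\|=\alpha_kd_k.$$

**Step 1.** We claim that

$$\sigma_k\phi_k-\sigma_{k-1}\phi_{k-1}\le e_k+k\,[F(y_k,z_k)-F(y_k,w)]. \tag{9}$$

The left-hand side equals $\sigma_{k-1}(f(x_k)-f(x_{k-1}))+k\phi_k$. Convexity of the section at $x_k$ gives

$$0=\sigma_kF(x_k,x_k)\le\sigma_{k-1}F(x_k,x_{k-1})+kF(x_k,z_k).$$

Together with (7), this yields

$$\sigma_{k-1}(f(x_k)-f(x_{k-1}))\le kF(x_k,z_k).$$

Two more applications of (7) give $\phi_k\le-F(x_k,y_k)-F(y_k,w)$. Hence (9) holds with $k\Delta(x_k,y_k,z_k)$ in place of $e_k$.

The left-hand side of (9) also equals

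$$\sigma_k(f(x_k)-f(y_k))+\sigma_{k-1}(f(y_k)-f(x_{k-1}))+k(f(y_k)-f(w)).$$

By (7), this is at most $-\sigma_kF(x_k,y_k)-\sigma_{k-1}F(y_k,x_{k-1})-kF(y_k,w)$. Convexity of the section at $y_k$ gives

$$-\sigma_{k-1}F(y_k,x_{k-1})\le kF(y_k,z_k)-\sigma_kF(y_k,x_k).$$

So (9) also holds with $\sigma_k\Delta(x_k,y_k,x_k)$ in place of $e_k$, which proves the claim.

**Step 2.** We claim that

$$\phi_N\le3D^2\lambda_{N+1}/N^2. \tag{10}$$

The objective that defines $z_k$ is $\lambda_k$-strongly convex. Thus

$$k[F(y_k,z_k)-F(y_k,w)]\le\tfrac{\lambda_k}2\big(\|w-z_{k-1}\|^2-\|w-z_k\|^2-d_k^2\big),$$

also when $\lambda_k=0$. Insert this in (9) and sum over $k\le N$. Since $\lambda_k$ is nondecreasing, the terms containing $w$ add up to at most $\lambda_ND^2/2$. The update rule gives $\sum_{k\le N}(e_k-\lambda_kd_k^2/2)\le D^2\lambda_{N+1}$. As $\sigma_N\ge N^2/2$, we obtain (10).

**Step 3.** Suppose that (6) holds, and put $W=\omega(DN^{-3/2})$. For $k\le N$, monotonicity of $\omega(t)/t$ and (5) give

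$$e_k\le2k\,\omega(2d_k/k)\le2N\omega(2d_k/N)\le\max\{2NW,\ 4N^{3/2}Wd_k/D\}.$$

Since $d_k\le D$, each such step increases $D^2\lambda_k$ by at most $4N^2W$. If $D^2\lambda_k\ge4N^2W$, the increase is at most $2NW$, because $4N^{3/2}t-2N^2t^2\le2N$ for all real $t$.

Counting from the last index $k\le N$ with $D^2\lambda_k\le4N^2W$, we find

$$D^2\lambda_{N+1}\le4N^2W+4N^2W+2N^2W=10N^2W.$$

Now (10) gives (8).

**Step 4.** Suppose that (4) holds, and put $c=c_1+c_2$. Then $e_k\le c\sigma_k\alpha_k^2d_k^2\le2cd_k^2$. So $\lambda_k$ can increase only while $\lambda_k<4c$, and then by at most $2c$. Hence $\lambda_{N+1}\le6c$, and (10) gives the last assertion. □

For the lower bound, let $\ell_2^+$ be the cone of nonnegative sequences in $\ell_2$. Write $x(i)$ for the $i$th coordinate of $x$, and put $C_R=\{x\in\ell_2^+:\|x\|\le R\}$.

**Theorem 2.** *Let $\omega$ be a modulus, $m\in\{3,4,\dots\}\cup\{\infty\}$, $R>0$ and $p\in(0,1)$. Let $C$ be closed and convex with $C_R\subseteq C\subseteq\ell_2^+$. For every $N$-round section method, there is an $m$-cyclically monotone bifunction $F$ satisfying items 1, 2 and 4 of Assumption 1 such that, with probability at least $1-p$,*

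$$\operatorname{gap}_F(\hat x)\ge\frac1{12}\,\omega\Big(\frac R{48}\,(2N+2)^{-3/2+2/m}\Big). \tag{11}$$

*Here $2/\infty=0$. This $F$ also has modulus $\omega$ in its second argument, is weakly continuous, and has a solution in $C_R$.*

For $C=C_R$ and $m=\infty$, the bounds (8) and (11) agree up to an absolute constant, by (5).

*Proof.* Fix an integer $n\ge2$ with $n>N$, and put

$$\beta=\frac2m,\quad M=\frac R{\sqrt n},\quad\delta=\frac M{2n},\quad s=\frac{Mn^{\beta-1}}6,\quad\rho=\frac s8,\quad\gamma=\frac{\omega(\rho)}{3M}.$$

**Step 1. An auxiliary operator.** Let $S$ be the shift $(SU)_j=U_{j+1}$ on $\mathbb R^n$, where coordinates beyond $n$ are zero. Real powers of $I-S$ are defined by the binomial series. Set

$$A=(I-S)^\beta,\qquad\Phi(U)=sAU+\delta(1,\dots,1),\qquad\Psi(U)=(I-S)^{-1}\Phi(U),$$

$$\mathcal U=\{U\in\mathbb R^n:1\ge U_1\ge\dots\ge U_n\ge0\}.$$

The Taylor coefficients $a_i$ of $(1-t)^{\beta-1}$ are nonnegative. Evaluating at $t=1-1/n$ gives $\sum_{i<n}a_i\le3n^{1-\beta}$. For $U\in\mathcal U$, the vector $AU=(I-S)^{\beta-1}(I-S)U$ is nonnegative. Also,

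$$\Psi(U)_k=\sum_{j\ge k}\Phi(U)_j=s\sum_{i\ge0}a_iU_{k+i}+\delta(n-k+1). \tag{12}$$

Consequently, for $U\in\mathcal U$,

$$\Phi(U)_j\ge\delta,\qquad0\le\Psi(U)_j\le\|\Phi(U)\|_1\le M. \tag{13}$$

For $W\in\mathbb C^n$, let $\widehat W(t)=\sum_jW_je^{-\mathrm ijt}$. Parseval's identity gives

$$\langle AW,W\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}(1-e^{\mathrm it})^\beta|\widehat W(t)|^2\,dt.$$

We have $|\arg(1-e^{\mathrm it})^\beta|\le\pi/m\le\pi/3$. So Lemma 3 applies to $A$, and it applies for every cycle length when $m=\infty$. For real $W$ we also get

$$\langle AW,W\rangle\ge\tfrac12E(W)^2,\qquad E(W)^2:=\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{\mathrm it}|^\beta|\widehat W(t)|^2\,dt.$$

Since $|1-e^{\mathrm it}|^{2-\beta}\le4$, we have $\|(I-S)^{\mathsf T}W\|\le2E(W)$. Since $|1-e^{\mathrm it}|\ge|t|/\pi$, the Cauchy–Schwarz inequality gives

$$\|W\|_\infty\le\frac1{2\pi}\int_{-\pi}^{\pi}|\widehat W(t)|\,dt\le(1-\beta)^{-1/2}E(W)\le2E(W).$$

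**Step 2. A variational inequality.** For $U\in\mathcal U$ and $\xi\in\mathbb R^n$, put $U_0=1$ and

$$J(U,\xi)=-\sum_{j=1}^n(U_{j-1}-U_j)\xi_j=-\xi_1+\langle U,(I-S)\xi\rangle.$$

A continuous variational inequality on a compact convex set has a solution [19]. As $A$ is positive definite, there is a unique $U=U(\xi)\in\mathcal U$ with

$$J(V,\xi)-J(U,\xi)\le\langle\Phi(U),V-U\rangle,\quad\forall V\in\mathcal U. \tag{14}$$

Let $W=U(\xi)-U(\xi')$. Adding the two inequalities (14) gives

$$\tfrac s2E(W)^2\le\langle(I-S)(\xi-\xi'),W\rangle\le2\|\xi-\xi'\|E(W).$$

Therefore

$$\|U(\xi)-U(\xi')\|_\infty\le\min\{1,\|\xi-\xi'\|/\rho\}. \tag{15}$$

Next define

$$\Lambda(U,\eta)=\max_{V\in\mathcal U}\{J(V,\eta)-M\|V-U\|_\infty\}.$$

If $U=U(\eta)$, then (13) and (14) give

$$\Lambda(U',\eta)\le J(U,\eta)+\langle\Phi(U),U'-U\rangle,\quad\forall U'\in\mathcal U. \tag{16}$$

In particular, $\Lambda(U(\eta),\eta)=J(U(\eta),\eta)$.

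**Step 3. The bifunction.** Let $i_1,\dots,i_n$ be distinct indices, to be chosen in Step 6. Put $\xi_j(x)=\min\{x(i_j),M\}$ and

$$F(x,y)=\gamma\big[\Lambda(U(\xi(x)),\xi(y))-\Lambda(U(\xi(x)),\xi(x))\big]. \tag{17}$$

Clearly $F(x,x)=0$. Each $\xi_j$ is concave and $J(V,\cdot)$ has nonpositive coefficients, so the sections are convex.

For the maximum norm, $\Lambda$ is $M$-Lipschitz in its first argument and $1$-Lipschitz in its second. Since $\rho\le M$, we have $\|\xi(x)-\xi(x')\|_\infty\le M\min\{1,\|x-x'\|/\rho\}$. By (15) and (5),

$$|F(x,y)-F(x',y)|\le3\gamma M\min\{1,\|x-x'\|/\rho\}\le\omega(\|x-x'\|).$$

The same bound holds in the second argument. As $F$ depends on finitely many coordinates, it is weakly continuous.

Take a cycle $(x^i)$ of length $m$, or of any length if $m=\infty$, and put $U^i=U(\xi(x^i))$. Regrouping the sum and using (16) and Lemma 3, we obtain

$$\sum_iF(x^{i-1},x^i)\le\gamma\sum_i\langle\Phi(U^i),U^{i-1}-U^i\rangle=-\gamma s\sum_i\langle AU^i,U^i-U^{i-1}\rangle\le0.$$

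**Step 4. Test points.** For $1\le k\le n+1$, let $V^k\in\mathcal U$ consist of $k-1$ ones followed by zeros. Define $w^k$ by $w^k(i_j)=\Psi(V^k)_j$, with all other coordinates zero. By (13), $w^k\in C_R$ and $\xi(w^k)=\Psi(V^k)$. Then (14) holds with equality for $U=V^k$, so $U(\xi(w^k))=V^k$.

For $k\le n$ we have $J(V^k,\eta)=-\eta_k$. Taking $V=V^k$ in the definition of $\Lambda$ and using (12) gives

$$F(w^k,y)\ge\gamma\,[\delta(n-k+1)-y(i_k)],\quad\forall y\in C. \tag{18}$$

Since $J(V^{n+1},\cdot)=0$, the same argument shows that $w^{n+1}\in\mathrm{Sol}(F)$.

**Step 5. Sections conceal later indices.** We construct bifunctions $F_k$, determined by $i_1,\dots,i_k$ alone, such that

$$x(i_k)<\delta\quad\Longrightarrow\quad F(x,\cdot)=F_k(x,\cdot). \tag{19}$$

Let $\xi=\xi(x)$ satisfy $\xi_k<\delta$, and let $U=U(\xi)$. Suppose that $U_k>0$, and let $l\ge k$ be the last index with $U_l>0$. Subtracting $U_l$ from the coordinates $k,\dots,l$ gives a point $V\in\mathcal U$. For this $V$, inequality (14) reads

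$$\sum_{j=k}^l\Phi(U)_j\le\xi_k-\xi_{l+1}<\delta,$$

contrary to (13). Hence $U$ lies in the face $\mathcal U_k=\{V\in\mathcal U:V_k=\dots=V_n=0\}$. It therefore equals the unique solution $U^{(k)}(\xi)$ of (14) restricted to $\mathcal U_k$. That solution depends only on $\xi_1,\dots,\xi_k$.

Now let $U\in\mathcal U_k$ and $\eta\ge0$. Given $V\in\mathcal U$, replace every $V_j$ with $j>k$ by $V_k$. This leaves $\|V-U\|_\infty$ unchanged and deletes from $J(V,\eta)$ the nonpositive terms with $j>k$. So $\Lambda(U,\eta)$ depends only on $\eta_1,\dots,\eta_k$.

Defining $F_k$ by (17), with $U^{(k)}$ in place of $U$, gives (19).

**Step 6. Choice of the indices.** Simulate the method, answering round $k$ with sections of $F_k$. If its behavior is unspecified for some answers, let it choose the point $0$.

For a given seed, the queries of round $k$ depend only on $i_1,\dots,i_{k-1}$. They are finitely many elements of $\ell_2$. By dominated convergence, the probability that one of them has $x(i)\ge\delta$ tends to zero as $i\to\infty$. Choose an unused index $i_k$ for which this probability is at most $p/n$. After round $N$, choose $i_{N+1},\dots,i_n$ in the same way for the simulated output.

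With probability at least $1-p$, none of these $n$ events occurs. By (19), the simulation then coincides with the true run on $F$, and

$$\hat x(i_k)<\delta\quad\text{for all }N<k\le n. \tag{20}$$

Finally, take $n=2N+2$ and $k=N+1$. By (18) and (20),

$$\operatorname{gap}_F(\hat x)\ge\gamma\delta(n-k)=\gamma M/4=\omega(\rho)/12.$$

This is (11). □

Three consequences follow. The first determines the cost of the resolvent in the Lipschitz cyclically monotone case.

**Corollary 1.** *Let $F$ satisfy Assumption 1 with $\omega(t)=Lt$, $L>0$, on a closed convex set $C$ that need not be bounded. Let $r>0$.*

(a) *For $u\in H$ and $\varepsilon>0$, restarting Algorithm 1 gives a point of $C$ within distance $\varepsilon$ of $T_ru$ in at most $171(rL/\varepsilon)^{2/3}$ iterations.*

(b) *Let $C=\ell_2^+$ and $N\ge1$. For every $N$-round section method there is such an $F$ for which $\|\hat x-T_r0\|\ge c\,rLN^{-3/2}$ with probability at least $1/2$. Here $c>0$ is an absolute constant.*

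*Proof.* (a) Suppose that $v\in C$ and $\|v-T_ru\|\le\tau\le rL$. Apply Algorithm 1 to $F^{r,u}$ on $\{x\in C:\|x-v\|\le\tau\}$. Theorem 1 and Lemma 2(i) give

$$\|x_N-T_ru\|^2\le120\,rL\tau N^{-3/2}.$$

So $N=\lceil(480rL/\tau)^{2/3}\rceil\le63(rL/\tau)^{2/3}$ iterations halve $\tau$. By Lemma 2(ii), we may start from $v=P_Cu$ and $\tau=rL$. Summing over the stages with $\tau>\varepsilon$ gives the claim, since $63/(1-2^{-2/3})<171$.

(b) Use the construction of Theorem 2 with $m=\infty$, $p=1/2$, $n=8N$ and $R=rLn^{-3/2}/288$. Then $r\gamma M=2R^2$. For $T=T_r0$, monotonicity and (3) give

$$F(w^k,T)\le\frac{\langle w^k-T,T\rangle}r\le\frac{R^2}{4r}=\frac{\gamma M}8.$$

By (18), $T(i_k)\ge M/8$ for $k\le n/2$. By (20), $\hat x(i_k)<M/16$ for $k>N$. At least $n/4$ indices satisfy both conditions, so $\|\hat x-T\|\ge R/32$. □

The next consequence concerns inequality (1) itself. Its proof uses the recursive regularization of Allen-Zhu [20].

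**Corollary 2.** *Let $F$ satisfy Assumption 1 with $\omega(t)=Lt$, let $C$ have diameter at most $D$, and let $0<\varepsilon\le LD/2$. A point $x\in C$ with $F(x,y)\ge-\varepsilon$ for all $y\in C$ can be computed with*

$$O\big((LD/\varepsilon)^{2/3}\log^{5/3}(LD/\varepsilon)\big)$$

*convex subproblems. The exponent $2/3$ is optimal for section methods.*

*Proof.* Fix $u_0\in C$, and put

$$l=\lceil\log_2(3LD/\varepsilon)\rceil,\qquad\mu_j=\frac{2^j\varepsilon}{3D^2},\qquad\theta=\frac\varepsilon{18lD}.$$

For $j=0,\dots,l$, let $h_j(x)=\sum_{i\le j}\mu_i(x-u_i)$, and let $p_j\in C$ satisfy

$$F(p_j,y)+\langle h_j(p_j),y-p_j\rangle\ge0,\quad\forall y\in C.$$

This is a resolvent with parameter $r_j=(\sum_{i\le j}\mu_i)^{-1}\le1/\mu_j$. Corollary 1 gives $u_{j+1}\in C$ with $\|u_{j+1}-p_j\|\le\theta/\mu_j$ in at most $171(L/\theta)^{2/3}$ iterations.

Adding the inequalities for $p_j$ and $p_{j+1}$ and using monotonicity gives

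$$\|p_{j+1}-p_j\|\le r_{j+1}\mu_{j+1}\|u_{j+1}-p_j\|\le\theta/\mu_j.$$

Thus $\|p_l-u_i\|\le6\theta/\mu_i$ for $1\le i\le l$, and so $\|h_l(p_l)\|\le\mu_0D+6l\theta=2\varepsilon/(3D)$. Since $\mu_l\ge L/D$, we conclude that

$$F(u_{l+1},y)\ge F(p_l,y)-L\theta/\mu_l\ge-2\varepsilon/3-D\theta\ge-\varepsilon.$$

There are $l+1$ stages, which gives the stated count. Optimality follows from Theorem 2, because $F(w,x)\le-F(x,w)$. □

We now return to split problems. For finitely many $i$, let $F_i$ satisfy Assumption 1 with modulus $\omega_i$ on a closed convex subset $C_i$ of a Hilbert space $H_i$. Let $B_i:H\to H_i$ be bounded and linear. Let $K\subseteq\bigcap_iB_i^{-1}(C_i)$ be closed and convex with diameter at most $D$. On $K$, define

$$F(x,y)=\sum_iF_i(B_ix,B_iy),\qquad\mathcal E(x)=\sum_i\operatorname{gap}_{F_i}(B_ix),$$

$$\Gamma=\{x\in K:B_ix\in\mathrm{Sol}(F_i)\text{ for all }i\},\qquad\varepsilon_N=30\sum_i\omega_i(\|B_i\|DN^{-3/2}).$$

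**Corollary 3.** *In this setting, assume that $\Gamma\neq\emptyset$.*

(a) *Algorithm 1, applied to $F$ on $K$, satisfies $\mathcal E(x_N)\le\varepsilon_N$.*

(b) *Let $g:H\to H$ be a contraction and $v_0\in K$. Choose $r_j>0$ with $r_j\to\infty$ and $r_j\varepsilon_{2^j}\to0$. Let $v_j$ be the result of $2^j$ iterations of Algorithm 1 applied to $F^{r_j,g(v_{j-1})}$ on $K$. Then $v_j$ converges strongly to the point $q=P_\Gamma g(q)$, and $\mathcal E(v_j)=O(1/r_j)$.*

*Proof.* Let $f_i$ be a potential of $F_i$. Then $F$ satisfies Assumption 1 with modulus $\sum_i\omega_i(\|B_i\|t)$, and $f=\sum_if_i\circ B_i$ is a potential for it. For any $q\in\Gamma$, inequality (7) shows that $B_iq$ minimizes $f_i$ on $C_i$. Therefore

$$\mathcal E(x)\le f(x)-f(q),\quad\forall x\in K. \tag{21}$$

Theorem 1 now gives (a). Applied to the regularized potential, it gives

$$\mathcal E(v_j)\le\varepsilon_{2^j}+\frac{\|q-g(v_{j-1})\|^2}{2r_j}=O(1/r_j).$$

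Clearly $\Gamma\subseteq\mathrm{Sol}(F)$. Every point of $\mathrm{Sol}(F)$ minimizes $f$ on $K$, so (21) gives the reverse inclusion. Let $q$ be the fixed point of $P_\Gamma g$, and let $\alpha<1$ be the contraction constant of $g$. Theorem 1 and Lemma 2(i) give

$$\|v_j-q\|\le\sqrt{2r_j\varepsilon_{2^j}}+\alpha\|v_{j-1}-q\|+\|T_{r_j}g(q)-q\|.$$

The first term on the right tends to zero by assumption, and the last by Lemma 2(iii). Hence $v_j\to q$. □

**Remark 1.** Taking $B_1=I$, $B_2=B$ and the bifunctions (2) gives the split generalized equilibrium problem of [2], provided that these bifunctions satisfy Assumption 1. A variational inequality on a bounded set can be added as a third bifunction when its operator is the Lipschitz gradient of a convex function. In part (b), $r_j\varepsilon_{2^j}$ may tend to zero arbitrarily slowly. Strong convergence therefore costs only an arbitrarily slowly growing factor in the rate.

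## 4. Illustrative Example

The following example satisfies our hypotheses but not condition (4).

**Example 1.** Let $H=L_2[0,1]$, and let $C$ be the ball of radius $1/2$ about the origin. Take finitely many convex $1$-Lipschitz functions $\varphi_s:H\to\mathbb R$, numbers $\kappa_s\in[0,1]$ and probabilities $\pi_s$. Put

$$b(y,x)=\sum_s\pi_s\varphi_s(y+\kappa_sx),\qquad F(x,y)=b(y,x)-b(x,x).$$

Here $b(y,x)$ is the expected cost of a load profile $y$ when other users add a random multiple of the profile $x$.

By convexity,

$$\varphi_s(y+\kappa_sx)\le\frac{\varphi_s((1+\kappa_s)y)+\kappa_s\varphi_s((1+\kappa_s)x)}{1+\kappa_s}.$$

So (7) holds with $f(x)=\sum_s\pi_s\varphi_s((1+\kappa_s)x)/(1+\kappa_s)$. It follows that $F$ satisfies Assumption 1 with $\omega(t)=3t$. Algorithm 1 uses only the total costs $b(\cdot,x)$, and does not need their decomposition.

Now take a single term, with $\kappa=1$ and $\varphi(x)=\int_0^1|x(t)|\,dt$. Then $\Delta(x,-x,x)=4\varphi(x)$, which scales linearly as $x$ shrinks to zero. Hence (4) fails for all $c_1,c_2$.

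Table 1 compares the standard projected subgradient guarantee with (8). The entries are evaluations of the two bounds; no experiment was run.

**Table 1:** Iterations sufficient for a dual gap of at most $\varepsilon$ in Example 1.

| $\varepsilon$ | $10^{-2}$ | $10^{-4}$ | $10^{-6}$ |
|---|---|---|---|
| Subgradient steps, $\varepsilon^{-2}$ | $10^4$ | $10^8$ | $10^{12}$ |
| Convex programs in Algorithm 1, $\lceil(90/\varepsilon)^{2/3}\rceil$ | 433 | 9,322 | 200,830 |

## 5. Conclusion

For cyclically monotone equilibrium problems satisfying Assumption 1 on bounded sets, the best dimension-free dual gap after $N$ rounds has order $\omega(DN^{-3/2})$. One inertial algorithm attains it for every modulus. For linear moduli, the worst-case cost of the resolvent has order $(rL/\varepsilon)^{2/3}$. These bounds count sections and convex subproblems, not the arithmetic inside a subproblem.

Two questions remain open here. For finite $m$, we have proved the lower bound (11) but no matching upper bound. We also do not know whether the logarithmic factor in Corollary 2 is necessary.
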